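# The Cycle Type Sets the Recovery Threshold in Unlabeled Linear Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for unlabeled linear regression usually describe the unknown permutation by one number, the count of displaced rows. We ask what the rest of its cycle structure contributes. Let $\chi$ be the sum of its squared cycle lengths. For one response and a constant fraction of displaced rows, we show that the signal-to-noise ratio (SNR) needed for exact recovery is $\chi^2$, up to logarithmic factors, for every cycle type. It thus ranges from $n^2$ for pairwise swaps to the known worst case $n^4$. A single estimator attains this without knowing the cycle type or the regression coefficients. When all cycles have length $L$, we give matching necessary and sufficient conditions for every $L\ge2$. For $\log^2 n\ll L\ll n/\log^2 n$ the transition is sharp, at $\mathsf{SNR}\approx0.0935\,(nL/\log n)^2$, and the cycle type behaves like a capacity-achieving code. The results extend to any fixed number of responses and any coefficient matrix.

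## 1. Introduction

We consider the model

$$\mathbf Y=\mathbf\Pi^\natural\mathbf X\mathbf B^\natural+\mathbf W. \tag{1}$$

The design $\mathbf X\in\mathbb R^{n\times p}$ has i.i.d. $\mathcal N(0,1)$ entries, and the independent noise $\mathbf W\in\mathbb R^{n\times m}$ has i.i.d. $\mathcal N(0,\sigma^2)$ entries. The permutation matrix $\mathbf\Pi^\natural$ and the coefficients $\mathbf B^\natural\neq\mathbf 0$ are unknown. The goal is to recover $\mathbf\Pi^\natural$ exactly. We write $\mathsf{SNR}=\|\mathbf B^\natural\|_{\mathrm F}^2/(m\sigma^2)$.

For $m=1$, Pananjady et al. (2018) place the required SNR between $n^2$ and $n^C$. Lufkin et al. (2024) show that it is $n^{4+o(1)}$ when $p=o(n)$, and conjecture $n^{4/m}$ for $m$ responses. The latter is the threshold in low dimension when the coefficients are known (Kunisky and Niles-Weed, 2022; Wang et al., 2022). The coefficients themselves can be estimated at a much lower SNR (Gong et al., 2026).

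Our starting point is the one-step estimator of Zhang and Li (2020, 2023), which maximizes $\langle\mathbf\Pi,\mathbf Y\mathbf Y^\top\mathbf X\mathbf X^\top\rangle$. It rests on the identity $\mathbb E\mathbf X^\top\mathbf Y=\mathrm{tr}(\mathbf\Pi^\natural)\mathbf B^\natural$, and its guarantees involve the permutation only through the number $h=n-\mathrm{tr}(\mathbf\Pi^\natural)$ of displaced rows. Renumbering the rows of $(\mathbf X,\mathbf Y)$ conjugates $\mathbf\Pi^\natural$. The trace is only the first invariant of this operation: the traces of all powers are invariant, and together they encode the cycle type. This raises the question we study.

*Are two permutations that displace equally many rows equally hard to recover? If not, how does the threshold depend on the cycle type?*

### 1.1. Practical motivation

Several natural errors displace many rows but create only short cycles. Two specimens may exchange labels. The labels in a tray may be rotated by one position. Records may be shuffled within batches whose membership is later lost. In these examples no row need be in place and no block structure is known, yet no cycle is longer than a batch.

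### 1.2. Summary of contributions

Define

$$\mathbf S=\frac{\mathbf B^{\natural\top}\mathbf B^\natural}{\sigma^2},\qquad \varepsilon=\det(\mathbf I+\mathbf S)^{-1/2},\qquad \chi=\sum_{\text{cycles of }\mathbf\Pi^\natural}(\text{length})^2 .$$

Then $n+h\le\chi\le n^2$, and $\varepsilon=(1+\mathsf{SNR})^{-1/2}$ when $m=1$.

First, for every cycle type with $h\asymp n$, the threshold is $\chi\varepsilon\approx1$ up to logarithmic factors (Theorems 1 and 2). On the scale $\log\det(\mathbf I+\mathbf S)/\log n$ used in the experiments of Zhang and Li (2020), it lies at $2\log\chi/\log n\in[2,4]$. The upper bound does not use the cycle type. The lower bound holds even when the cycle type and $\mathbf B^\natural$ are known.

Second, for cycles of equal length we remove the logarithmic gap, and find the exact constant in the range $\log^2n\ll L\ll n/\log^2n$ (Theorems 3 and 4).

Third, given a pilot estimate of $\mathbf B^\natural$, the general upper bound is attained without solving an assignment problem. For equal cycles of polynomial length, a cubic-time decoder comes within a constant factor of the sharp threshold (Theorem 5).

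### 1.3. Notations

The number $m$ is fixed and $n\to\infty$. All other parameters may depend on $n$. Positive constants $c,C$ depend only on $m$ unless stated otherwise. We write $a\ll b$ for $a/b\to0$, and "w.h.p." for probability tending to one.

We identify $\mathbf\Pi$ with the map $\pi$ for which $(\mathbf\Pi\mathbf X)_{i,:}=\mathbf X_{\pi(i),:}$. Its number of cycles, including fixed points, is $\mathrm{cyc}(\mathbf\Pi)$. For a divisor $L\ge2$ of $n$, the set $\mathcal C_L$ consists of the permutations with $N=n/L$ cycles of length $L$.

### 1.4. Outline

Section 2 describes the estimators. Section 3 treats arbitrary cycle types, Section 4 treats equal lengths, and Section 5 concludes. All proofs are in the appendices.

## 2. Estimator Description

Let $\mathsf{RSS}(\mathbf\Pi)=\min_{\mathbf B}\|\mathbf Y-\mathbf\Pi\mathbf X\mathbf B\|_{\mathrm F}^2/(2\sigma^2)$. We study

$$\widehat{\mathbf\Pi}_{\rm pen}=\operatorname{argmin}_{\mathbf\Pi}\ \{\mathsf{RSS}(\mathbf\Pi)-8\,\mathrm{cyc}(\mathbf\Pi)\log n\},\qquad \widehat{\mathbf\Pi}_L=\operatorname{argmin}_{\mathbf\Pi\in\mathcal C_L}\mathsf{RSS}(\mathbf\Pi). \tag{2}$$

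The first uses $\sigma$, and its penalty corresponds to an Ewens (1972) prior. The second uses only $L$.

Their efficient counterparts take a *pilot of accuracy* $\Delta$. This is a matrix $\widetilde{\mathbf B}$, possibly computed from the same data, such that $\max_j\|\mathbf X_{j,:}(\widetilde{\mathbf B}-\mathbf B^\natural)\|\le\Delta\sigma$ w.h.p.

> **Algorithm 1 (cycle splitting).**
> 1. Link $j$ and $k$ if $\|(\mathbf X_{j,:}-\mathbf X_{k,:})\widetilde{\mathbf B}\|\le8\sigma\sqrt{\log n}$. Call the connected components *clusters*.
> 2. For each row $i$, draw an arc named $i$ from the cluster of $i$ to the cluster of $\operatorname{argmin}_k\|\mathbf Y_{i,:}-\mathbf X_{k,:}\widetilde{\mathbf B}\|$.
> 3. Decompose the arcs into directed cycles that visit no cluster twice. To do so, walk along unused arcs and cut off a cycle whenever a cluster repeats. Report failure if the walk gets stuck.
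> 4. Let $\widehat\pi(i)$ be the arc that follows $i$ in its cycle.

> **Algorithm 2 (sequential decoding for $\mathcal C_L$).**
> 1. Give the step $i\to k$ the cost $\sigma^{-2}\big(\|\mathbf Y_{i,:}-\mathbf X_{k,:}\widetilde{\mathbf B}\|^2-\min_{k'}\|\mathbf Y_{i,:}-\mathbf X_{k',:}\widetilde{\mathbf B}\|^2\big)$.
> 2. By depth-first search, list all paths through at most $L$ distinct rows with total cost at most $24\log n$.
> 3. Output the $L$-cycles with total cost at most $24\log n$.

### 2.1. Computational aspects

Given the fitted values, Algorithm 1 takes $O(n^2)$ operations, or $O(n\log n)$ when $m=1$. In the oracle case $\mathbf B^\natural$ is itself a pilot. Otherwise we can use the following.

**Proposition 1.**

*(a) If $m=p=1$, $h\le n/4$ and $\mathsf{SNR}\ge1$, the coefficient returned by the one-step estimator is a pilot of accuracy $2\sqrt{\log n}$.*

*(b) If $p=O(\log n)$ and $n\varepsilon\to0$, unrestricted least squares over $(\mathbf\Pi,\mathbf B)$ gives a pilot of accuracy $2\sqrt{\log n}$. If also $n\varepsilon\le\log^{-2}n$, it has accuracy $1$.*

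For $m=1$ and fixed $p$, the pilot in (b) is computable in polynomial time by enumerating the $O(n^{2p})$ orderings of $\mathbf X\mathbf B$. For growing $p$, we make no claim of efficiency.

### 2.2. Statistical limits

*Table 1. SNR threshold for exact recovery when $m=1$ and $p=o(n/\log n)$.*

| Permutation | Threshold | Source |
|---|---|---|
| Unrestricted | $n^{4+o(1)}$ | Lufkin et al. (2024) |
| Any cycle type, $h\asymp n$ | between $\chi^2/\log^4n$ and $\chi^2\log n$ | Theorems 1, 2 |
| $\mathcal C_L$, $L\ll\log^2n$ | of order $n^2L$ | Theorems 3, 4 |
| $\mathcal C_L$, $\log^2n\ll L\ll n/\log^2n$ | $(0.0935\ldots+o(1))(nL/\log n)^2$ | Theorems 3, 4 |
| $\mathcal C_L$, $L\gg n/\log^2n$ | of order $nL^3$ | Theorems 3, 4 |

### 2.3. Insights behind the estimators

Two responses are close enough to be confused with probability of order $\varepsilon$. Ordinary least squares needs every pair to be distinguishable, which requires $n^2\varepsilon\to0$.

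However, exchanging two rows in different cycles merges those cycles, so the error leaves a trace. Only about $\chi\varepsilon$ confusable pairs lie within a cycle. When this number is small, the truth has more cycles than every other plausible permutation.

If the lengths are known, more is possible. The class $\mathcal C_L$ contains a fraction $n^{-(1+o(1))N}$ of all permutations, so each cycle supplies about $\log n$ nats of redundancy. In the intermediate range of $L$, all of it can be used to resolve confusable pairs.

## 3. Arbitrary Cycle Types

**Theorem 1.** *Let $\mathbf\Pi^\natural$ be any permutation with $\chi\varepsilon(\log n)^{m/2}\to0$.*

*(a) With a pilot of accuracy $2\sqrt{\log n}$, Algorithm 1 returns $\mathbf\Pi^\natural$ w.h.p.*

*(b) If $p=o(n/\log n)$, then $\widehat{\mathbf\Pi}_{\rm pen}=\mathbf\Pi^\natural$ w.h.p.*

**Theorem 2.** *Let $\mathbf\Pi^\natural$ be uniform among the permutations of a given cycle type, and suppose $(\chi-n)\varepsilon\gg\log^2n$. Then every estimator fails w.h.p., even if it knows the type, $\mathbf B^\natural$ and $\sigma$.*

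For example, take $m=p=1$ and $h=n/4$, with the displaced rows swapped in pairs. The one-step estimator sorts, and so needs an SNR of order $n^4$. Following it by Algorithm 1 lowers the requirement to $\mathsf{SNR}\gg n^2\log n$, still in $O(n\log n)$ time.

### 3.1. Relation to prior research

For $m=1$ and $p=o(n/\log n)$, Theorem 1(b) never requires more than $\mathsf{SNR}\gg n^4\log n$. It improves on the condition of Lufkin et al. (2024) by a power of $n$ whenever $\chi\le n^{2-c}$. Taking $\chi=n^2$ also gives their conjectured exact-recovery exponent for fixed $m$, in this range of $p$.

Earlier structural assumptions concern few displaced rows (Slawski and Ben-David, 2019), known blocks (Abbasi et al., 2021), or priors that favor such patterns (Wang et al., 2023). Bagaria et al. (2020) recover a single Hamiltonian cycle from independent edge weights. We know of no earlier threshold for (1) in terms of the cycle type.

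We borrow three ideas. Factorizing likelihood ratios over the cycles of the *error* permutation is standard (Dai et al., 2019; Wang et al., 2022; Lufkin et al., 2024). The graph in Algorithm 1 resembles a de Bruijn graph in sequence assembly, and the crossing pairs below are the analogue of interleaved repeats there (Ukkonen, 1992). Algorithm 2 follows the principle of sequential decoding (Fano, 1963).

## 4. Cycles of Equal Length

The sharp threshold involves the conditional entropy of the matching in a two-row instance with known coefficients. By Lemma 1, this entropy is

$$\eta=\int_0^\infty\frac{\det\big(\mathbf I+(1+u^2)\mathbf S\big)^{-1/2}}{(1+u^2)\cosh(\pi u/2)}\,du. \tag{3}$$

Put $\kappa_m=\int_0^\infty(1+u^2)^{-1-m/2}\operatorname{sech}(\pi u/2)\,du$. Then $\kappa_m\varepsilon\le\eta\le\varepsilon\log2$, and $\eta/\varepsilon\to\kappa_m$ if all eigenvalues of $\mathbf S$ diverge. Define

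$$r=\chi\eta=nL\eta .$$

**Theorem 3.** *Let $\mathbf\Pi^\natural\in\mathcal C_L$, let $p=o(n/\log n)$, and fix $\delta>0$. If*

$$r\le(2-\delta)\log n\qquad\text{and}\qquad \frac{r^2}{\min(L,N)}\to0,$$

*then $\widehat{\mathbf\Pi}_L=\mathbf\Pi^\natural$ w.h.p.*

Near this threshold, a typical cycle contains of order $\log n$ confusable rows, and a direct union bound loses the constant. The main step is Lemma 4. It shows that a randomly placed error connecting $v$ cycles preserves all their lengths with probability at most about $n^{-v}$. The proof joins the new cycles into a single one and counts the ways to cut it again, which are noncrossing partitions.

### 4.1. Tightness of the conditions

**Theorem 4.** *Let $\mathbf\Pi^\natural$ be uniform on $\mathcal C_L$, and consider any estimator that knows $L$, $\mathbf B^\natural$ and $\sigma$.*

*(a) If $r^2/\min(L,N)$ is bounded away from zero, so is the error probability. If this ratio diverges, the estimator fails w.h.p.*

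*(b) If $r\ge(2+\delta)\log n$ for a fixed $\delta>0$, the estimator fails w.h.p.*

For $m=1$ and $\log^2n\ll L\ll n/\log^2n$, the best success probability therefore jumps from $0$ to $1$ at

$$\mathsf{SNR}=(1+o(1))\Big(\frac{\kappa_1\,nL}{2\log n}\Big)^2,\qquad\kappa_1\approx0.6117 .$$

Outside this range, small errors occur first. For short cycles, two cycles exchange segments of equal length. For long cycles, two confusable pairs cross inside one cycle.

### 4.2. Efficient decoding

**Theorem 5.** *Fix $\alpha\in(0,1/2)$. There is $c=c(\alpha,m)>0$ with the following property. If $\mathbf\Pi^\natural\in\mathcal C_L$, $n^\alpha\le L\le n^{1-\alpha}$ and $r\le c\log n$, then Algorithm 2, with a pilot of accuracy $1$, w.h.p. outputs exactly the cycles of $\mathbf\Pi^\natural$. Given the fitted values, it w.h.p. uses $O(n^3)$ operations.*

## 5. Conclusion

Permutations that displace equally many rows can differ in the required SNR by a factor of $n^2$. The sum of squared cycle lengths determines the threshold up to logarithms, and equal lengths admit an exact answer.

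We have not closed the logarithmic gap for general types or treated growing $m$. We also do not know whether the constant $2$ in Theorem 3 can be reached in polynomial time.

## A. Notations

Rescale so that $\sigma=1$, and write $\pi=\pi^\natural$. Let $x_j$ be row $j$ of $\mathbf X$, and let $w_j$ be row $\pi^{-1}(j)$ of $\mathbf W$. Put $a_j=\mathbf B^{\natural\top}x_j$ and $b_j=a_j+w_j$. The pairs $(a_j,w_j)$ are i.i.d., $a_j\sim\mathcal N(0,\mathbf S)$, and row $i$ of $\mathbf Y$ is $b_{\pi(i)}$.

We write a competitor as $\tau\pi$, so that it attributes $b_j$ to $x_{\tau(j)}$. Let $|\tau|$ be the least number of transpositions with product $\tau$. Let $d(\tau)\le2|\tau|$ be the number of moved points. On $k$ points, $\sum_\tau t^{|\tau|}=\prod_{i<k}(1+it)$, and hence

$$\#\{\tau:|\tau|=\ell\}\le(k^2/2)^\ell/\ell!. \tag{4}$$

Put $Q(\tau)=\sum_j\|b_{\tau(j)}-b_j\|^2$. The likelihood ratio for known coefficients, and an inflated version for $0\le\gamma\le1/64$, are

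$$R(\tau)=\exp\sum_j\langle b_j,a_{\tau(j)}-a_j\rangle,\qquad R_\gamma(\tau)=R(\tau)e^{\gamma Q(\tau)+\gamma d(\tau)}.$$

Both factor over the cycles of $\tau$. Since $\log R=-Q/2-\sum_j\langle w_{\tau(j)},b_j-b_{\tau(j)}\rangle$, we have

$$\log R_\gamma(\tau)\le-\tfrac15Q(\tau)+\sum_{j:\tau(j)\ne j}(\|w_j\|^2+1). \tag{5}$$

For $y\in\mathbb R^m$, $0<t\le1/2$ and $\rho\ge1$, Gaussian integration and Markov's inequality give

$$\mathbb Ee^{-t\|a_1-y\|^2}\le\det(\mathbf I+2t\mathbf S)^{-1/2}\le(2t)^{-m/2}\varepsilon,\qquad\mathbb P(\|a_1-y\|\le\rho)\le2\rho^m\varepsilon. \tag{6}$$

Applied to the differences $a_j-a_k$ along the edges of a forest, these bounds multiply, because leaves can be integrated out one at a time. We call this the *forest bound*.

We freely use that w.h.p. $\max_j\|w_j\|^2\le3\log n$ and $\mathsf{RSS}(\pi)\le\|\mathbf W\|_{\mathrm F}^2/2\le mn$. Case distinctions that depend on $n$ are made along subsequences.

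## B. Appendix for Sections 2 and 3

### B.1. Proof of Theorem 1

Let $G$ be the graph on $[n]$ joining $j,k$ when $\|a_j-a_k\|\le13\sqrt{\log n}$. Let $\Gamma$ be the bipartite multigraph whose vertices are the cycles of $\pi$ and the components of $G$. It has one edge for each $j\in[n]$, joining the cycle and the component that contain $j$.

**Step I: $\Gamma$ is w.h.p. a forest.** Let $q=C\varepsilon(\log n)^{m/2}$ be the bound (6) for an edge of $G$. A cycle of length $2k\ge2$ in $\Gamma$ gives pairs $j_i\ne j_i'$, $1\le i\le k$, each within one cycle of $\pi$. It also gives vertex-disjoint nontrivial paths in $G$ from $j_i'$ to $j_{i+1}$, with indices modulo $k$. By the forest bound and $n\le\chi$, such a configuration exists with probability at most

$$\sum_{k\ge1}\chi^k\Big(\sum_{\ell\ge1}n^{\ell-1}q^\ell\Big)^k=O(\chi q)\to0.$$

**Step II: plausible errors merge cycles.** Suppose $\Gamma$ is a forest. Factor each cycle $(j_1\cdots j_\ell)$ of $\tau$ as $(j_1j_2)\cdots(j_{\ell-1}j_\ell)$. These $|\tau|$ transpositions form a forest on $[n]$. Call one *short* if its points lie in the same component of $G$, and let $k$ be the number of the others.

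The short edges remain a forest when every cycle of $\pi$ is contracted. Otherwise there are distinct short edges $\{j_i,j_i'\}$, indexed cyclically, with $j_i'$ and $j_{i+1}$ in one cycle of $\pi$. Then $j_1,j_1',j_2,j_2',\dots$ are the edges of a closed walk in $\Gamma$. Such a walk crosses every edge of a forest equally often in both directions. So the multisets $\{j_i\}$ and $\{j_i'\}$ agree, and the chosen short edges have even degree at every point. This is impossible in a forest.

Consequently, if only the short transpositions are applied to $\pi$, each merges two cycles. Reinserting any other factor changes the number of cycles by one. Thus

$$\mathrm{cyc}(\tau\pi)\le\mathrm{cyc}(\pi)-|\tau|+2k. \tag{7}$$

Moreover, if $k=0$, then $j$ and $\tau(j)$ lie in the same cycle of $\tau\pi$ for every $j$.

**Step III: part (a).** Let $\tilde a_j=\widetilde{\mathbf B}^\top x_j$. W.h.p. $\|b_j-\tilde a_j\|\le4\sqrt{\log n}$ for all $j$. The fitted value nearest to $b_j$ is then within $8\sqrt{\log n}$ of $\tilde a_j$. Hence arc $i$ ends in the cluster of $\pi(i)$. Each cluster has equal in-degree and out-degree, so the decomposition succeeds, and $\tau=\widehat\pi\pi^{-1}$ preserves the clusters.

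Linked points satisfy $\|a_j-a_{j'}\|\le12\sqrt{\log n}$, so $k=0$. If $\tau(j)\ne j$, these two points share both a cluster and a cycle of $\widehat\pi$. The algorithm excludes this, and therefore $\widehat\pi=\pi$.

**Step IV: part (b).** Suppose $\tau\pi$ does at least as well as $\pi$ in the penalized objective. Then $\mathsf{RSS}(\tau\pi)\le(m+8\log n)n$, so Lemma 2 applies. Each of the $k$ long transpositions contributes at least $(13-2\sqrt3)^2\log n\ge80\log n$ to $Q(\tau)$. By (5) and (7), the improvement over $\pi$ is at most

$$(-16k+7|\tau|)\log n+8(2k-|\tau|)\log n=-|\tau|\log n .$$

Hence $\tau$ is the identity. ∎

### B.2. Proof of Theorem 2

Two operations can only help an estimator. We may decrease $\sigma$, since noise can be added back. We may also reveal all cycles whose lengths lie outside a chosen set. This leaves a smaller instance with a uniform permutation of the remaining type.

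Let $N_\ell$ count the cycles of length $\ell$, and put $L_0=(\log n)^{4/3}$. By assumption, $\varepsilon\sum_{\ell\ge2}\ell^2N_\ell\gg\log^2n$.

Suppose the lengths $\ell\le L_0$ carry half of this sum. Then some $2\le\ell\le L_0$ has $\varepsilon\ell^2N_\ell\gg\log^2n/L_0\ge\sqrt\ell$. In particular $\ell N_\ell\to\infty$. Keep only these cycles and apply Theorem 4(a).

Otherwise, there is a dyadic range $[L,2L)$ with $L\ge L_0$ whose cycles cover $n'$ rows with $n'L\varepsilon\gg\log n$. Keep only these cycles, of which there are $N'\le n'/L$. Since $L\gg\log n$, we can decrease $\sigma$ so that $n'\varepsilon\to0$ while still $n'L\varepsilon\gg\log n$. Then $n'^2\eta\gg N'\log n'$, and Lemma 5 applies. ∎

### B.3. Proof of Proposition 1

(a) The scalar $\mathbf X^\top\mathbf Y/\mathbf B^\natural$ has mean $n-h$ and variance $O(n)$, so it is positive w.h.p. The one-step estimator then matches the sorted $b_j$ to the sorted $a_j$, and regresses. Sorting is $1$-Lipschitz in Euclidean norm, so the coefficient error is at most $\|\mathbf W\|/\|\mathbf X\|=1+o_{\mathbb P}(1)$. Finally, $\max_j|x_j|\le\sqrt{3\log n}$ w.h.p.

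(b) Use Lemma 2 and its notation, with $s=m$. The errors of the fitted values are the rows of $\mathbf H\mathbf w+\mathbf H\mathbf V$. The rows of the first term are uniformly $o(1)$. Row $j$ of the second has squared norm at most $H_{jj}\|\mathbf H\mathbf V\|_{\mathrm F}^2=o(Q(\tau)\log n/n)$.

Since $R_\gamma(\tau)\ge1$, (5) gives $Q(\tau)=O(n)$, which proves the first claim. With Lemma 1(ii), it also gives $Q(\tau)=O((n^2\varepsilon+\log n)\log n)$, which proves the second. ∎

## C. Appendix for Section 4

Let $U$ be a union of $v$ cycles of $\pi\in\mathcal C_L$. Call a permutation $\tau\ne\mathrm{id}$ of $U$ *admissible* if all cycles of $\tau\pi$ on $U$ have length $L$ and the group $\langle\tau,\pi\rangle$ is transitive on $U$.

### C.1. Proof of Theorem 3

**Step I: reduction.** We have $n\varepsilon\asymp r/L\to0$. By Lemma 2, outside an event of vanishing probability, an error gives $\tau\neq\mathrm{id}$ with $\tau\pi\in\mathcal C_L$ and $R_\gamma(\tau)\ge1$, where $\gamma\to0$. The function $R_\gamma$ factors over the orbits of $\langle\tau,\pi\rangle$. It therefore suffices to exclude admissible $\tau$ with $R_\gamma(\tau)\ge1$, for all $U$.

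With $K$ from Lemma 1, put

$$\bar\varepsilon=K\varepsilon,\qquad\bar r=nL\bar\varepsilon\asymp r,\qquad \mu_v=\frac{(vL)^2\bar\varepsilon}2=\frac{v^2\bar r}{2N}.$$

Then $\mathbb P(R_\gamma(\tau)\ge1)\le\bar\varepsilon^{|\tau|}$, and $\bar r/N\to0$.

**Step II: errors involving few cycles.** If $v=1$, parity forces $|\tau|\ge2$. By (4), these errors have total probability at most $N\mu_1^2e^{\mu_1}=O(r^2/N)\to0$.

For $v\ge2$, Lemma 3 maps $\tau$ to some $\tau'$ with $|\tau'|=|\tau|-v+1\ge v-1$. The map is at most $F_v$-to-one, with $F_v\le e^vL^{v-1}$. The total probability is therefore at most

$$\binom Nv F_v\,\bar\varepsilon^{\,v-1}\frac{\mu_v^{v-1}}{(v-1)!}e^{\mu_v}\le N\Big(\frac{C\bar r^2e^{v\bar r/N}}n\Big)^{v-1}.$$

For $v=2$ this is $O(r^2/L)\to0$. Its sum over $v\ge3$ with $v\bar r/N\le\frac14\log n$ is at most $n^{-1/2+o(1)}$.

Further values of $v$ exist only if $\bar r>\frac14\log n$. We may thus assume from now on that

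$$r\asymp\log n,\qquad L,N\gg\log^2n,\qquad v\ge cN.$$

By Lemma 1(ii), we may also restrict to $d(\tau)\le d_0:=CN\log n$.

**Step III: the total weight of competitors.** Let $u(\tau)$ be the sum of $(\text{length}-2)$ over the nontrivial cycles of $\tau$. Define

$$Z_U=\sum_{\tau\text{ on }U}R_\gamma(\tau)L^{u(\tau)},\qquad\mathcal G_U=\{Z_U\le n^{(1-\delta/3)v}\}.$$

We claim that w.h.p. all the events $\mathcal G_U$ with $v\ge cN$ hold. The summand factors over cycles. With $\xi_{jk}$ from Lemma 1, this gives

$$\log Z_U\le\sum_{\{j,k\}\subset U}\xi_{jk}+\sum_\zeta\log\big(1+R_\gamma(\zeta)L^{u(\zeta)}\big),$$

where $\zeta$ ranges over all cycles of length at least three on $[n]$. Since $\log(1+x)\le2\sqrt x$, the last sum has mean at most

$$2\sum_{\ell\ge3}n^\ell\bar\varepsilon^{\,\ell-1}L^{(\ell-2)/2}=2N\bar r\sum_{\ell\ge3}(\bar r/\sqrt L)^{\ell-2}=o(N\log n).$$

For a cycle $O$ of $\pi$, let $D_O=\sum_{j\in O}\sum_{k\ne j}\xi_{jk}$. Lemma 1(iii) gives

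$$\mathbb ED_O\le(1+o(1))r,\qquad\operatorname{Var}D_O\le C(nL\varepsilon+n^2L\varepsilon^2)=O(\log n).$$

Hence $\sum_O|D_O-\mathbb ED_O|=o(N\log n)$ w.h.p. The sum over pairs in $U$ is at most $\frac12\sum_{O\subset U}D_O$. So w.h.p., simultaneously for all $U$,

$$\log Z_U\le(1-\delta/2)v\log n+o(N\log n).$$

This proves the claim.

**Step IV: errors involving many cycles.** The event $\mathcal G_U$ is symmetric in the i.i.d. pairs $(a_j,w_j)$, $j\in U$. Thus $\mathbb E[R_\gamma(\tau)\mathbb 1_{\mathcal G_U}]$ is constant on conjugacy classes of permutations of $U$. Applying Lemma 4 to each class gives

$$\sum_{\substack{\tau\text{ admissible}\\ d(\tau)\le d_0}}\mathbb E[R_\gamma(\tau)\mathbb 1_{\mathcal G_U}]\le n^{-(1-o(1))v}\,\mathbb E[Z_U\mathbb 1_{\mathcal G_U}]\le n^{-\delta v/4}.$$

This bounds the probability that $\mathcal G_U$ holds and one of these $\tau$ has $R_\gamma(\tau)\ge1$. There are at most $2^N$ sets $U$, and $2^Nn^{-c\delta N/4}\to0$. ∎

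### C.2. Proof of Theorem 4

**(a)** Maximum likelihood on $\mathcal C_L$ has the largest success probability. It fails if $R(\tau)>1$ for some $\tau$ with $\tau\pi\in\mathcal C_L$. We use one of two families of such $\tau$, and denote its size by $M$.

- If $L\le N$, take $\tau=(j\ k)(\pi^sj\ \ \pi^sk)$, with $j,k$ in different cycles and $1\le s<L$. The two cycles exchange segments of equal length. Here $M\asymp n^2L$.
- If $L>N$, take $\tau=(j_1j_3)(j_2j_4)$, with $j_1,\dots,j_4$ in cyclic order in one cycle. One factor splits the cycle and the other rejoins it. Here $M\asymp nL^3$.

In both cases $M\varepsilon^2\asymp r^2/\min(L,N)$. Each transposition occurs in $O(\sqrt M)$ members, and each point in $O(M/n)$ members.

Call a pair *tied* if $\|a_j-a_k\|\le1$ and $R((j\,k))>1$. Diagonalizing $\mathbf S$ shows that the first condition has probability of order $\varepsilon$. Given $g=a_j-a_k$, we have $\log R((j\,k))\sim\mathcal N(-\|g\|^2,2\|g\|^2)$. So a pair is tied with probability of order $\varepsilon$.

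Let $\Xi$ count the members whose two pairs are both tied. Then $\mathbb E\Xi\asymp M\varepsilon^2$. Members with disjoint supports are independent. Two distinct members that share a transposition or form a four-cycle contain a forest with three edges. Any other two overlapping members form a forest with four edges. The forest bound gives

$$\frac{\mathbb E\Xi^2}{(\mathbb E\Xi)^2}\le1+C\Big(\frac1{M\varepsilon^2}+\frac1{\sqrt M\varepsilon}+\frac1n\Big).$$

Both assertions follow from $\mathbb P(\Xi>0)\ge(\mathbb E\Xi)^2/\mathbb E\Xi^2$.

**(b)** Decrease $\sigma$ until $r=(2+\delta)\log n$. If $L\le(\log n)^{3/2}$, apply (a). Otherwise $n\varepsilon\asymp r/L\to0$ and $n^2\eta=(2+\delta)N\log n$, so Lemma 5 applies. ∎

### C.3. Proof of Theorem 5

Work on the event that the pilot has accuracy $1$, and put $\psi_j=\|w_j\|+1$. For $j=\pi(i)$, the triangle inequality gives two facts.

- The step $i\to k$ costs at least $\frac12\|a_j-a_k\|^2-2\psi_j^2$.
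- The true step $i\to j$ costs at most $\psi_j^2$. It costs zero unless $\|a_j-a_k\|\le2\psi_j$ for some $k\ne j$.

These bounds do not involve the pilot, and all expectations below are taken of them.

**Step I: true cycles are listed.** For a true cycle $O$,

$$e^{\mathrm{cost}(O)/8}\le\prod_{j\in O}\Big(1+\sum_{k\ne j}e^{\psi_j^2/4-\|a_j-a_k\|^2/32}\Big).$$

Expand the product as a sum over partial maps $j\mapsto k$. Removing one arrow from each cycle of such a map leaves a forest, say with $J$ arrows. The map itself has at most $2J$ arrows.

There are at most $(nL)^J/J!$ such forests. Each comes from at most $2^J$ maps, since a removed arrow leads from the root of a tree to another of its vertices. By the forest bound and $\mathbb Ee^{\psi_j^2/4}\le C$, the product has mean at most $e^{Cr}$. For small $c$, Markov's inequality shows that w.h.p. every true cycle costs at most $24\log n$.

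**Step II: encoding paths.** Consider distinct rows $i_0,i_1,\dots$, allowing $i_L=i_0$ at the last step. The first $t$ arrows $\pi(i_s)\to i_{s+1}$ split $[n]$ into directed cycles and paths, some trivial. Close every path to obtain a permutation $\tau_t$. Then $\omega_t=\tau_t\pi$ maps $i_s$ to $i_{s+1}$ for $s<t$.

If $i_{t+1}=\omega_t(i_t)$, the next arrow closes a path and $\omega_{t+1}=\omega_t$. Otherwise call the step a *jump*. Its arrow joins two paths, and $\omega_{t+1}=(\omega_t(i_t)\ \,i_{t+1})\,\omega_t$. In particular, the jump arrows form a forest.

Apply the lower bound on the cost at the jumps, and the exponential Markov inequality with parameter $\alpha/96$. A given sequence with $J$ jumps is listed with probability at most $n^{\alpha/4}(C'\varepsilon)^J$, where $C'$ denotes constants depending on $\alpha$ and $m$.

For a given start and length there are at most $\binom LJn^J$ such sequences. The expected size of the list is thus at most $nL\,n^{\alpha/4}e^{C'r}=o(n^2)$ for small $c$. Extending one path takes $O(n)$ operations, which proves the time bound.

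**Step III: false cycles are not listed.** A false $L$-cycle has $J\ge1$ jumps. Call a jump *fresh* if its target lies outside the true cycles containing $i_0$ and the earlier targets. A jump that is not fresh has at most $JL$ possible targets.

A fresh jump merges an entire true cycle into the $\omega_t$-cycle of $i_0$, making it longer than $L$. So the last jump is not fresh. If all earlier jumps are fresh, the last one splits the cycle of $i_0$, and the required length $L$ determines its target. Otherwise at least two jumps are not fresh.

A listed cycle is listed from each of its $L$ starting points. The expected number of false cycles is therefore at most

$$\frac nL\,n^{\alpha/4}\sum_{J\ge1}\binom LJ\big(n^{J-1}+J^3L^2n^{J-2}\big)(C'\varepsilon)^J\le n^{\alpha/4}e^{C'r}\Big(\frac1L+\frac Ln\Big).$$

This tends to zero for small $c$. ∎

## D. Supporting Lemmas

**Lemma 1.** *There is $K=K(m)$ such that the following hold for $0\le\gamma\le1/64$.*

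*(i) $\mathbb E\sqrt{R_\gamma(\tau)}\le(K\varepsilon)^{|\tau|}$.*

*(ii) W.h.p. every $\tau$ with $R_\gamma(\tau)\ge1$ has $|\tau|\le3Kn^2\varepsilon+\log n$.*

*(iii) The variables $\xi_{jk}=\log(1+R_\gamma((j\,k)))$ satisfy*

$$\mathbb E[\xi_{12}^2\mid a]\le Ce^{-\|a_1-a_2\|^2/8},\quad\mathbb E\xi_{12}^2\le C\varepsilon,\quad\mathbb E\xi_{12}\xi_{13}\le C\varepsilon^2,\quad\eta\le\mathbb E\xi_{12}\le(1+C\gamma)\eta.$$

**Proof.** Let $A=\sum_j\|a_{\tau(j)}-a_j\|^2$. Then

$$\log R=-A/2+\sum_j\langle w_j,a_{\tau(j)}-a_j\rangle,\qquad Q\le2A+8\sum_{\tau(j)\ne j}\|w_j\|^2.$$

Integrating the noise gives

$$\mathbb E\big[\sqrt{R_\gamma(\tau)}\mid a\big]\le C^{d(\tau)}\exp\Big\{\Big(-\frac14+\gamma+\frac1{8(1-8\gamma)}\Big)A\Big\}\le C^{d(\tau)}e^{-A/16}.$$

Drop one term of $A$ from each cycle and use the forest bound. This proves (i). By (i) and (4), the failure probability in (ii) is at most $\sum_{\ell>\log n}(e/6)^\ell$.

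The first bound in (iii) follows from the last display and $\log(1+x)\le4x^{1/4}$. The next two follow from it by conditional Cauchy–Schwarz and the forest bound.

For $s=(1+\mathrm iu)/2$, Gaussian integration gives

$$\mathbb ER((1\,2))^s=\mathbb Ee^{-s(1-s)\|a_1-a_2\|^2}=\det\big(\mathbf I+(1+u^2)\mathbf S\big)^{-1/2}.$$

Insert this in Fact 3 and use $\operatorname{Re}(1/s)=2/(1+u^2)$. This yields $\mathbb E\xi_{12}=\eta$ at $\gamma=0$. Finally, $\mathbb E\xi_{12}$ is convex and nondecreasing in $\gamma$. By (i), it is at most $C\varepsilon\le C\eta$ at $\gamma=1/64$. The last bound follows. ∎

For the next lemma, let $\mathbf H$ be the projection onto the column space of $\mathbf X$. Let $\mathbf w$ have rows $w_j$. Let $\mathbf V$ be the matrix whose row $\tau(j)$ is $b_j-b_{\tau(j)}$, so that $\|\mathbf V\|_{\mathrm F}^2=Q(\tau)$.

**Lemma 2 (unknown coefficients).** *Suppose $p=o(n/\log n)$, $1\le s=O(\log n)$ and $\nu:=n\varepsilon s^{m/2}\to0$. There is a deterministic $\gamma\to0$ such that w.h.p. every $\tau$ with $\mathsf{RSS}(\tau\pi)\le sn$ satisfies*

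$$\|\mathbf H\mathbf V\|_{\mathrm F}^2\le\gamma Q(\tau),\qquad\mathsf{RSS}(\pi)-\mathsf{RSS}(\tau\pi)\le\log R_\gamma(\tau).$$

**Proof.** As in Lufkin et al. (2024), we treat distant permutations by a net and nearby ones by projection. By Fact 2, w.h.p. all singular values of $\mathbf X$ lie in $[\sqrt n/2,2\sqrt n]$.

**Phase I: $|\tau|=o(n)$.** If $\mathsf{RSS}(\tau\pi)\le sn$, some $\mathbf B$ satisfies

$$\sum_j\|a_j-\mathbf B^\top x_{\tau(j)}\|^2\le Csn. \tag{8}$$

Since $\|\mathbf B^\natural\|_{\mathrm F}\le1/\varepsilon$, we have $\|\mathbf B\|_{\mathrm F}\le C\sqrt s/\varepsilon$. After enlarging $C$, we may take $\mathbf B$ in a deterministic $\sqrt s$-net of this ball, of size at most $(C/\varepsilon)^{pm}\le(n^2/\nu)^{pm}$.

Fix $\mathbf B$ and $\tau$. In each cycle $(j_1\cdots j_\ell)$, drop the term $j_\ell$ of (8) and integrate $x_{j_1},\dots,x_{j_{\ell-1}}$ in that order. By (6) with $t=1/(2s)$, the probability of (8) is at most $e^{Cn}(\nu/n)^{|\tau|}$. For fixed $\theta>0$, (4) bounds the union over the net and over $|\tau|>\theta n$ by

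$$(n^2/\nu)^{pm}e^{Cn}\sum_{\ell>\theta n}(2\nu/\theta)^\ell\to0.$$

The same therefore holds for some deterministic $\theta_n\to0$.

**Phase II: expansion.** Expanding the two squared projections gives

$$\mathsf{RSS}(\pi)-\mathsf{RSS}(\tau\pi)=\log R(\tau)+\langle\mathbf H\mathbf w,\mathbf V\rangle+\tfrac12\|\mathbf H\mathbf V\|_{\mathrm F}^2.$$

W.h.p. $\max_jH_{jj}\le C(p+\log n)/n$. Given $\mathbf X$, row $j$ of $\mathbf H\mathbf w$ is $\mathcal N(0,H_{jj}\mathbf I)$. All these rows are thus uniformly $o(1)$ w.h.p., and the middle term is at most $o(1)(Q(\tau)+d(\tau))$.

There are $e^{o(n)}$ sets $T$ of at most $2\theta_nn$ rows. By Fact 2, w.h.p. all of them satisfy $\|\mathbf X_{T,:}\|_{\mathrm{OP}}^2=o(n)$, uniformly. Take for $T$ the points moved by $\tau$. Then

$$\|\mathbf H\mathbf V\|_{\mathrm F}^2\le\frac4n\|\mathbf X_{T,:}\|_{\mathrm{OP}}^2\,Q(\tau)=o(1)\,Q(\tau).\qquad∎$$

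Write $\tau\setminus T$ for the permutation obtained by deleting the points of $T$ from the cycle notation of $\tau$. The next lemma adapts a standard device of map enumeration, which merges the faces of a map along a spanning tree of its dual.

**Lemma 3.** *To each permutation $\tau'$ of $U$ one can assign a set $\mathcal S(\tau')$ of at most $F_v=(vL)^{v-1}/v!$ permutations, with the following property. Every admissible $\tau$ has a set $T$ of $v-1$ moved points, containing no entire cycle of $\tau$, such that*

$$\tau\in\mathcal S(\tau\setminus T),\qquad|\tau\setminus T|=|\tau|-v+1\ge v-1.$$

**Proof.** If $\tau\pi$ has more than one cycle on $U$, transitivity gives a point $j$ such that $j$ and $\tau(j)$ lie in different cycles of $\tau\pi$. Let $t=(j\ \tau(j))$. Then $t\tau=\tau\setminus\{j\}$, $|t\tau|=|\tau|-1$, and $t\tau\pi$ has one cycle fewer.

The points $j$ and $\tau(j)$ now share a cycle of $t\tau\pi$. So every orbit of $\langle t\tau,\pi\rangle$ is invariant under $t$, and hence under $\tau$. Transitivity is therefore preserved.

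After $v-1$ steps we reach $\tau'=\tau\setminus T$, for which $\tau'\pi$ is a single cycle. This forces $|\tau'|\ge v-1$. Reversing the steps produces $\tau\pi$ from $\tau'\pi$ by $v-1$ splitting transpositions. Define $\mathcal S(\tau')$ as the set of admissible $\tau$ obtainable in this way. Fact 1 bounds its size. ∎

**Lemma 4.** *Suppose $L,N\gg\log^2n$ and $v\ge cN$. Let $\tau$ be a permutation of $U$ with $d(\tau)\le CN\log n$, and let $\phi$ be a uniform permutation of $U$. Then, uniformly,*

$$\mathbb P(\phi\tau\phi^{-1}\text{ is admissible})\le L^{u(\tau)}n^{-(1-o(1))v}.$$

**Proof.** Write $d=d(\tau)$, so that $d\le vL/2$ for large $n$. By Lemma 3, admissibility gives a set $T$ of $v-1$ points moved by $\tau$, containing no entire cycle, such that

$$\phi\tau\phi^{-1}\in\mathcal S\big(\phi(\tau\setminus T)\phi^{-1}\big).$$

Fix $T$. Let $f$ count the nontrivial cycles of $\tau$ with exactly one point outside $T$, and call these points *survivors*. Counting the points of $T$ cycle by cycle gives $v-1-u(\tau)\le f\le v-1$.

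Condition on the images under $\phi$ of the points moved by $\tau\setminus T$. This fixes $\phi(\tau\setminus T)\phi^{-1}$, and leaves at most $F_v$ possible values of $\phi\tau\phi^{-1}$. For each value, the survivors have at most $d^f$ possible images. These determine $\phi$ on $T$, because every nontrivial cycle now contains a point with a known image.

Each resulting assignment of $v-1+f$ images has conditional probability at most $(2/(vL))^{v-1+f}$. Summing over $T$ and using $d/v\le C\log n$, we bound the probability by

$$\binom d{v-1}\frac{2^{v-1}}{v!}\max_f\Big(\frac{2d}{vL}\Big)^f\le(C\log n)^{2v}N^{-v}L^{u(\tau)-v+1}.$$

Since $NL=n$ and $v\to\infty$, the claim follows. ∎

**Lemma 5.** *Let $\pi$ be uniform on a cycle type with $N$ cycles, of arbitrary lengths. Suppose $n\varepsilon\to0$ and $n^2\eta\ge(2+\delta)N\log n$ for a fixed $\delta>0$. Then every estimator fails w.h.p., even with $\mathbf B^\natural$ known.*

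**Proof.** Let $\mathcal C$ be the class, with $N_\ell$ cycles of length $\ell$. Then

$$z:=n!/|\mathcal C|=\prod_\ell\ell^{N_\ell}N_\ell!\le n^N.$$

Let $f_\pi$ be the density of the data. Put $Z=\sum_\tau R(\tau)=\sum_{\pi'}f_{\pi'}/f_\pi$, summing over all permutations. Following Verdú and Han (1994), for every $\lambda>0$,

$$\mathbb P(\widehat\pi=\pi,\ Z>\lambda z)\le\frac1{|\mathcal C|\lambda z}\sum_{\pi\in\mathcal C}\int\mathbb 1\{\widehat\pi=\pi\}\sum_{\pi'}f_{\pi'}\le\frac1\lambda.$$

Taking $\lambda=\log n$, it suffices to show that $\log Z\ge(1-o_{\mathbb P}(1))n^2\eta/2$.

Use $\xi_{jk}$ with $\gamma=0$. By Lemma 1(iii), $\sum_{j<k}\xi_{jk}$ has mean $\binom n2\eta$ and variance $O(n^2\varepsilon+n^3\varepsilon^2)$. It therefore equals $(1+o_{\mathbb P}(1))n^2\eta/2$.

Choose $\rho\to\infty$ with $n\varepsilon\rho^m\to0$. Keep a pair if $\|a_j-a_k\|\le\rho$ and no third point is within $\rho$ of either. The kept pairs are disjoint, so $\log Z$ is at least the sum of their $\xi_{jk}$. By Lemma 1(iii) and (6), the discarded terms have total mean at most

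$$Cn^2\varepsilon\big(e^{-\rho^2/32}+n\varepsilon\rho^m\big)=o(n^2\eta).$$

Markov's inequality completes the proof. ∎

## E. Useful Facts

**Fact 1 (Biane, 1997; Kreweras, 1972).** Suppose a permutation is obtained from a $k$-cycle by successive transpositions, each splitting a cycle. Its cycles then form a noncrossing partition of the original cycle and inherit its cyclic order. For $k=vL$, the number of noncrossing partitions into blocks of size $L$ is $\frac1v\binom k{v-1}\le k^{v-1}/v!$.

**Fact 2 (Davidson and Szarek, 2001).** For a $k\times p$ standard Gaussian matrix, the largest singular value exceeds $\sqrt k+\sqrt p+t$ with probability at most $e^{-t^2/2}$. If $k\ge p$, the smallest is below $\sqrt k-\sqrt p-t$ with probability at most $e^{-t^2/2}$.

**Fact 3 (Mellin inversion).** For $0<\operatorname{Re}s<1$, we have $\int_0^\infty x^{-s-1}\log(1+x)\,dx=\pi/(s\sin\pi s)$. Hence, for $x>0$,

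$$\log(1+x)=\frac14\int_{\mathbb R}\frac{x^s}{s\cosh(\pi u/2)}\,du,\qquad s=\frac{1+\mathrm iu}2 .$$
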